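\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Btwo}{\mathcal{B}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pow}[1]{\|#1\|_{\mathrm{pow}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mre}{\mathrm{e}}
\DeclareMathOperator{\diag}{diag}

\title{On the optimality of constant controls for a class of\\
monotone bilinear systems: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the minimization of the induced power norm for positive bilinear
systems in which the control acts on the diagonal of a Metzler matrix, and the
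disturbance matrix and state weight have nonnegative entries. Dhingra,
Colombino, Jovanovi\'c, Rantzer, and Smith showed that a best constant input is
also best among all bounded stabilizing almost periodic inputs. We give a short
proof based on the inequality of arithmetic and geometric means. It shows more:
the mean of any bounded, exponentially stabilizing, almost periodic input is
itself stabilizing and performs at least as well. As in the original proof,
existence of a minimizer is a separate matter. We show that it can fail and
give a condition that guarantees it.
\end{abstract}

\section{Introduction}

In models of combination drug therapy for HIV, the populations of viral mutants
obey a positive linear system whose diagonal entries depend on the drug
doses~\cite{hernandez}. The best constant doses can be found by convex
optimization~\cite{source,structured}, so it is useful to know whether varying
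the doses in time can do better. Dhingra, Colombino, Jovanovi\'c, Rantzer, and
Smith~\cite[Theorem~3]{source} showed that it cannot, when performance is
measured by the induced power norm.

Their proof, the only one we know of, has three ingredients. The cost under a
constant disturbance is convex in the control signal, by a theorem of Colaneri
et al.~\cite{colaneri}. A perturbation expansion on the infinite horizon shows
that constant inputs are stationary with respect to zero-mean variations.
Finally, the worst disturbance for a constant input is constant~\cite{tanaka}.
These facts are combined by passing from local to global optimality.

We instead compare each input directly with its own mean. The proof rests on
one observation: the moving geometric mean of the state is a supersolution of
the system driven by the moving arithmetic mean of the control. This replaces
the convexity theorem, the perturbation expansion, and the local-to-global
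step. The third ingredient has a short time-domain proof, which we include, so
that only textbook facts are quoted.

The use of geometric means comes from the study of growth rates. Hutson, Shen,
and Vickers~\cite{hutson} compared the growth rate of a time-dependent
parabolic equation with that of its time average. Closest to this note is the
work of Clairambault, Gaubert, and Perthame~\cite[Theorem~2.1]{clairambault},
who treated unforced periodic Metzler systems by applying Jensen's inequality
to the logarithm of the state; see also~\cite[Theorem~II.9]{mierczynski}. Our
Lemma~\ref{lem.mean} is their computation with a forcing term and a moving
window, and our stability argument is essentially theirs. What we add is the
application to the forced response and the worst-case cost. Logarithmic
coordinates were used for the present class of systems by Rantzer and
Bernhardsson~\cite{ranber} to establish convexity. For a single population with
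constant immigration, the increase of mean abundance under fluctuating growth
rates is known as inflation~\cite{holt}. Constant inputs have also been shown
to be optimal for other flow models~\cite{sadeghi,katriel,massas}.

Section~\ref{sec.prel} fixes notation and states the problem.
Section~\ref{sec.main} contains the entire proof. Section~\ref{sec.compl},
which that proof does not use, treats existence of a minimizer and other
notions of stability. Section~\ref{sec.conc} concludes.

\section{Preliminaries and problem formulation}
\label{sec.prel}

\subsection{Preliminaries}

Inequalities between vectors or matrices are entrywise, as are logarithms,
exponentials, and powers of vectors. We write $|\cdot|$ for the Euclidean norm
and $\one$ for the vector of ones. The moving average and the power seminorm of
a signal $f$ on $[0,\infty)$ are
\[
  M_Tf(t) := \frac1T\int_t^{t+T} f(s)\dd s,
  \qquad
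  \pow{f}^2 := \limsup_{T\to\infty}\, M_T(|f|^2)(t).
\]
The upper limit is the same for every fixed $t\ge0$. The Besicovitch space
$\Btwo$ is the closure of the trigonometric polynomials in this seminorm. It is
a linear space that contains the constants, and each $u\in\Btwo$ has a mean
$\bar u:=\lim_{T\to\infty}M_Tu(0)$. If $u$ is bounded, then $M_Tu\to\bar u$
uniformly on bounded intervals, because
$|M_Tu(t)-M_Tu(0)|\le 2t\sup|u|/T$.

A square matrix is Metzler if its off-diagonal entries are nonnegative. We use
two standard facts.
\begin{itemize}
\item[(F1)] Let $F(t)$ be bounded, measurable, and Metzler, and let $y$ be
locally absolutely continuous with $\dot y\ge Fy$ almost everywhere. If
$y(0)\ge0$ then $y\ge0$, and if $y(0)>0$ then $y>0$.
\item[(F2)] If $F$ is a constant Metzler matrix and $Fp\le-\lambda p$ for some
$p>0$, then every eigenvalue of $F$ has real part at most $-\lambda$.
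\end{itemize}
The first holds because the transition matrix of $F$ is nonnegative with
positive diagonal. The second is Gershgorin's theorem for
$\diag(p)^{-1}F\diag(p)$.

\subsection{Problem formulation}

The system and performance output of~\cite{source} are
\begin{equation}\label{eq.sys}
  \dot x=(A+D(u))\,x+Bd,
  \qquad
  z_{u,d}=\begin{bmatrix}Q^{1/2}x\\ R^{1/2}u\end{bmatrix},
\end{equation}
with state $x(t)\in\R^n$, control $u(t)\in\R^m$, disturbance $d(t)\in\R^q$, and
weights $Q\succeq0$ and $R\succ0$. We call $u$ \emph{stabilizing} if every
solution with $d=0$ decays exponentially. No uniformity in the initial time is
required. For constant $u$, this means that $A+D(u)$ is Hurwitz.

\begin{assumption}\label{ass}
The matrix $A$ is Metzler, $D$ is a linear map into the diagonal matrices,
$B\ge0$, $Q\ge0$, and some constant input is stabilizing.
\end{assumption}

The cost of a stabilizing input is
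\[
  J(u):=\sup\big\{\pow{z_{u,d}}^2 \;:\; d\in\Btwo,\ \pow{d}\le1\big\}.
\]
Changing $x(0)$ adds to $z_{u,d}$ a signal that tends to zero. This leaves
$\pow{z_{u,d}}$ unchanged, so we may choose $x(0)$ freely.

\begin{problem}\label{prob}
Minimize $J(u)$ over all bounded stabilizing $u\in\Btwo$.
\end{problem}

\section{Solution to the optimal control problem}
\label{sec.main}

We first average the dynamics, then compute the cost of a constant input, and
finally compare the two. Assumption~\ref{ass} is in force from now on.

\begin{lemma}\label{lem.mean}
Let $u$ be bounded, let $b\ge0$ be constant, and let $x$ solve
$\dot x=(A+D(u))x+b$ with $x(0)=\one$. For every $T>0$, the moving geometric
mean $g:=\exp(M_T\log x)$ satisfies, at every $t\ge0$,
\begin{equation}\label{eq.super}
  \dot g\;\ge\;(A+D(M_Tu))\,g+b,
  \qquad
  g^\top Qg\;\le\;M_T(x^\top Qx).
\end{equation}
\end{lemma}

\begin{proof}
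By (F1) we have $x>0$, so $g$ is well defined and continuously differentiable.
The inequality of arithmetic and geometric means, $M_Tf\ge\exp(M_T\log f)$,
gives
\[
  M_T(x_j/x_i)\ge g_j/g_i,\qquad
  M_T(1/x_i)\ge 1/g_i,\qquad
  M_T(x_ix_j)\ge g_ig_j .
\]
Since $Q\ge0$, the last of these proves the second claim. Since $b_i\ge0$ and
$A_{ij}\ge0$ for $j\ne i$, inserting the other two into
\[
  \frac{\dot g_i}{g_i}
  =M_T\Big(\frac{\dot x_i}{x_i}\Big)
  =A_{ii}+D(M_Tu)_{ii}
   +\sum_{j\ne i}A_{ij}\,M_T\Big(\frac{x_j}{x_i}\Big)
   +b_i\,M_T\Big(\frac1{x_i}\Big)
\]
and multiplying by $g_i$ proves the first.
\end{proof}

The next lemma is the known fact that the gain of a positive time-invariant
system is its static gain~\cite{tanaka,rantzer}.

\begin{lemma}\label{lem.const}
Let $\bar u$ be a constant such that $\bar A:=A+D(\bar u)$ is Hurwitz. Put
$G:=\int_0^\infty \mre^{\bar As}B\dd s=-\bar A^{-1}B$, and let $v$ maximize
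$|Q^{1/2}Gv|$ over the nonnegative unit vectors. Then
\[
  J(\bar u)=|Q^{1/2}Gv|^2+\bar u^\top R\,\bar u .
\]
\end{lemma}

\begin{proof}
The disturbance $d=v$ attains this value, since then $x(t)\to Gv$. For general
$d$, take $x(0)=0$, and let $\xi_i$ and $\delta_k$ be the root mean squares of
$x_i$ and $d_k$ on $[0,T]$. The state is the convolution of $d$ with the
nonnegative kernel $\mre^{\bar As}B$, whose integral is $G$. Young's inequality
$\|h*f\|_2\le\|h\|_1\|f\|_2$ therefore gives $\xi\le G\delta$. By the
Cauchy--Schwarz inequality and $Q\ge0$,
\[
  M_T(x^\top Qx)(0)\;\le\;\xi^\top Q\,\xi\;\le\;|Q^{1/2}G\delta|^2
  \;\le\;|Q^{1/2}Gv|^2\,|\delta|^2 .
\]
It remains to note that $\limsup_{T\to\infty}|\delta|^2=\pow{d}^2\le1$.
\end{proof}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and let $u\in\Btwo$ be bounded and stabilizing.
Then its mean $\bar u$ is stabilizing, and
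\begin{equation}\label{eq.main}
  J(u)\;\ge\;J(\bar u)+\pow{R^{1/2}(u-\bar u)}^2 .
\end{equation}
Consequently, every minimizer $u^\star$ of $J$ among stabilizing constants
solves Problem~\ref{prob}. If Problem~\ref{prob} has any solution, it has a
constant one.
\end{theorem}

\begin{proof}
\emph{Stability.} Apply Lemma~\ref{lem.mean} with $b=0$. Since $x$ decays
exponentially, there is $\lambda>0$ such that
$\dot g_i(0)/g_i(0)=T^{-1}\log x_i(T)\le-\lambda$ for all $i$ and all large
$T$. By~\eqref{eq.super},
\[
  \big(A+D(M_Tu(0))\big)\,g(0)\;\le\;-\lambda\,g(0).
\]
By (F2), the eigenvalues of this matrix have real part at most $-\lambda$.
Letting $T\to\infty$ shows that $\bar A=A+D(\bar u)$ is Hurwitz.

\emph{Cost.} Take $G$ and $v$ from Lemma~\ref{lem.const}, and apply
Lemma~\ref{lem.mean} with $b=Bv$. Let $y_T$ solve
\[
  \dot y_T=(A+D(M_Tu))\,y_T+Bv,\qquad y_T(0)=0 .
\]
Applying (F1) to $y_T$ and to $g-y_T$ gives $0\le y_T\le g$. Hence
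$y_T^\top Qy_T\le g^\top Qg\le M_T(x^\top Qx)$, that is,
\[
  M_T(|z_{u,v}|^2)(t)\;\ge\;|Q^{1/2}y_T(t)|^2+M_T(u^\top Ru)(t).
\]
Fix $t$ and let $T\to\infty$. Since $M_Tu\to\bar u$ uniformly on $[0,t]$, the
vector $y_T(t)$ converges to $\int_0^t\mre^{\bar As}Bv\dd s$. Letting
$t\to\infty$ afterwards, we obtain
\begin{equation}\label{eq.witness}
  \pow{z_{u,v}}^2\;\ge\;|Q^{1/2}Gv|^2+\pow{R^{1/2}u}^2
  \;=\;J(\bar u)+\pow{R^{1/2}(u-\bar u)}^2 .
\end{equation}
The equality follows from Lemma~\ref{lem.const} and the fact that $u-\bar u$
has mean zero. Since $J(u)\ge\pow{z_{u,v}}^2$, this proves~\eqref{eq.main}.

Finally, $J(u^\star)\le J(\bar u)\le J(u)$ for every admissible $u$, and if $u$
is optimal then so is $\bar u$.
\end{proof}

\begin{remark}
The test disturbance $v$ is chosen for the mean of the competing input $u$.
In~\cite{source} it is chosen for $u^\star$, and one then needs $u^\star$ to
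minimize the cost under that fixed disturbance. This saddle point property does
not hold for every worst-case disturbance. For example, let $A=-I_2$,
$B=Q=I_2$, $R=1$, and $D(u)=\diag(u,-u)$. For constants $|u|<1$ we have
$J(u)=(1-|u|)^{-2}+u^2$, so $u^\star=0$, and $d=(1,0)^\top$ is a worst-case
disturbance for $u^\star$. Yet $\pow{z_{u,d}}^2=(1-u)^{-2}+u^2$ has slope $2$
at $u=0$. The proof above needs no saddle point.
\end{remark}

\section{Existence of minimizers and notions of stability}
\label{sec.compl}

\subsection{Existence of a minimizer}

Theorem~3 of~\cite{source} is worded as the assertion that a constant input
solves Problem~\ref{prob}. Its proof starts from a minimizer among constants
and takes the existence of that minimizer for granted. This proviso cannot be
removed. If $A=B=R=1$, $D(u)=-u$, and $Q=0$, then Assumption~\ref{ass} holds,
the stabilizing constants are $\bar u>1$, and $J(\bar u)=\bar u^2$ has no
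minimum. Theorem~\ref{thm} shows that a constant solution exists in every case
in which the problem has a solution at all.

Existence is automatic if every state is affected by the disturbance and affects
the cost. Recall that for Metzler $F$, the entry $(\mre^F)_{ij}$ is positive
exactly when $i=j$ or the graph of $F$ has a path from $j$ to $i$. In
particular, this pattern does not depend on the diagonal of $F$.

\begin{proposition}
Let Assumption~\ref{ass} hold, and suppose that $\mre^AB\one>0$ and
$\one^\top Q\,\mre^A>0$. Then Problem~\ref{prob} has a constant solution.
\end{proposition}

\begin{proof}
Take a minimizing sequence $u_k$ among stabilizing constants, with matrices
$G_k$ as in Lemma~\ref{lem.const}. Since $R\succ0$, the sequence is bounded,
and we may assume that $u_k\to u^\star$. Put $F:=A+D(u^\star)$. By
Lemma~\ref{lem.const}, the numbers $\one^\top QG_k\one$ are bounded, so Fatou's
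lemma gives
\[
  \int_0^\infty(\one^\top Q\,\mre^F)\,\mre^{Fs}\,(\mre^FB\one)\dd s
  \;\le\;\int_0^\infty\one^\top Q\,\mre^{Fs}B\one\dd s\;<\;\infty .
\]
Both vectors in parentheses are positive. Thus every entry of $\mre^{Fs}$ is
integrable, and $F$ is Hurwitz. The formula in Lemma~\ref{lem.const} is
continuous on the stabilizing constants, so $u^\star$ minimizes $J$ among them.
Theorem~\ref{thm} completes the proof.
\end{proof}

The hypothesis holds, for example, if $B=Q=I$, or if the graph of $A$ is
strongly connected and $B$ and $Q$ are nonzero.

\subsection{Other notions of stability}

The meaning of ``stabilizing'' for time-varying inputs is not specified
in~\cite{source}. Requiring uniform exponential stability shrinks the
admissible class and keeps the same constants, so Theorem~\ref{thm} applies as
it stands. If only asymptotic stability is required, the mean of an admissible
input need not be stabilizing. A minimizer among stabilizing constants is
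nevertheless still optimal, as the next result shows.

\begin{proposition}
Let Assumption~\ref{ass} hold, let $u\in\Btwo$ be bounded, and suppose that
every solution of~\eqref{eq.sys} with $d=0$ tends to zero. Then $J(u)$ is at
least the infimum of $J$ over stabilizing constants.
\end{proposition}

\begin{proof}
Let $u_0$ be a stabilizing constant, let $0<\theta<1$, and put
$w:=(1-\theta)u+\theta u_0$. Denote by $x$, $p$, and $y$ the states produced by
$u$, $u_0$, and $w$, respectively, from the initial state $\one$ under the same
constant forcing $b\ge0$. Put $g_i:=x_i^{1-\theta}p_i^{\theta}$. The
computation in Lemma~\ref{lem.mean}, with $M_T$ replaced by the two-point
average with weights $1-\theta$ and $\theta$, gives almost everywhere
\[
  \dot g\ge(A+D(w))\,g+b,
  \qquad
  g^\top Qg\le(1-\theta)\,x^\top Qx+\theta\,p^\top Qp .
\]
Hence $0\le y\le g$ by (F1). For $b=0$, the state $x$ is bounded and $p$ decays
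exponentially, so $y$ decays exponentially. By (F1), every unforced solution
for $w$ lies between $-cy$ and $cy$ for some $c>0$, so $w$ is stabilizing.

Now take $b=Bv$, where $v$ is the vector of Lemma~\ref{lem.const} for the mean
$\bar w$. Inequality~\eqref{eq.witness} for $w$, the bounds above, and
convexity of the control penalty yield
\[
  J(\bar w)\;\le\;\pow{z_{w,v}}^2\;\le\;(1-\theta)J(u)+\theta J(u_0).
\]
Letting $\theta\to0$ proves the claim.
\end{proof}

\section{Concluding remarks}
\label{sec.conc}

Under Assumption~\ref{ass}, replacing a bounded, exponentially stabilizing
input in $\Btwo$ by its mean preserves stability and lowers the cost by at
least the weighted power of its fluctuation. This gives the optimality theorem
of~\cite{source}. It also shows that every solution of Problem~\ref{prob}
differs from a constant by a signal of zero power. Since the mean of an input
with values in a closed convex set lies in that set, Theorem~\ref{thm} remains
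valid under such constraints, including nonnegativity and upper bounds on drug
doses.

\end{document}
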